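# ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS: A UNIVERSAL POLICY FOR REGENERATIVE BOREL MODELS, AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the constrained control of a Markov chain with unknown transition law, Borel state space, compact action space and bounded costs. The model is continuous in the action and merely measurable in the state. Ergodicity is replaced by a regeneration assumption with two parts. Policies that randomize with weight $\epsilon$ have uniformly integrable regeneration times, on a scale polynomial in $1/\epsilon$. Pure randomization recovers from any $T$ steps in expected time $o(T)$.

We construct one policy that attains the non-adaptive optimum of the expected average cost in every such model. The constraints must be strictly feasible (feasible suffices for finite models), and the initial law must meet an accessibility condition. In aperiodic models the policy is also optimal for the asymptotic discounted cost. It is optimal for the sample average cost if the uniform integrability holds at a prescribed, arbitrarily slow, rate.

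Counterexamples show that strict feasibility, sublinear recovery and the prescribed rate cannot be omitted, and that bounded mean regeneration times do not suffice. They also show that no asymptotically stationary policy has this universal property.

## 1. INTRODUCTION

Altman and Shwartz [1] showed that a constrained Markov chain with unknown transition probabilities can be controlled at the same asymptotic cost as a known one. Their state and action spaces are finite, and they assume

**A1:** Every stationary deterministic policy makes the chain irreducible and aperiodic.

They first obtain optimal stationary policies. They then show that an *asymptotically stationary* (AS) policy, one whose action probabilities converge almost surely to those of a stationary policy, has the costs of its limit. Finally, forced choices and a convergent control law from [2] produce an AS policy with an optimal limit.

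Later work on the constrained problem has concentrated on rates. Chen, Jain and Luo [5] and Yu, Bae and Lee [16] obtain regret and constraint violation of order $\sqrt T$, up to logarithms, in finite weakly communicating models. Yu, Baek and Lee [17] treat transition laws that are linear in known features.

Results for general state spaces mostly concern the unconstrained problem, and they restrict the form of the transition law. Gordienko and Minjárez-Sosa [9] assume a known system equation with observable noise, and Ortner and Ryabko [14] assume Hölder continuity. Kara and Yüksel [10] learn near-optimal policies under weak continuity and a uniform minorization. Ryabko and Hutter [15] allow arbitrary dependence on the past, provided mistakes can be repaired in sublinear time, but the environment must belong to a known countable family.

We extend the adaptive result of [1] to Borel state spaces, for the expected average, sample average and asymptotic discounted costs. We assume no parametric form, no continuity in the state and no uniform ergodicity. Some stationary policies may fail to be recurrent. The controller neither observes the regenerations nor knows their law.

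The method of [1] cannot give this result, since we prove that no AS policy is optimal throughout the class. We instead test a growing finite family of policies and use the best one. Trying candidates for increasing periods is a known idea; see de Farias and Megiddo [6]. The difficulty here is that regeneration times may have no moment beyond the first, so one unseen long excursion can spoil many tests. We overcome it by randomizing both the time and the order of the tests, and by taking medians of means [12]. The random timing also gives convergence of the expected cost at individual times, which yields the asymptotic discounted criterion.

The results are asymptotic, and we claim no rate or computational efficiency. We do not treat the fourth adaptive criterion of [1], that of Schäl. It depends on the transitions out of the initial state, which here may be visited only once.

Section 2 states the results. Section 3 contains the estimates on regeneration cycles, and Section 4 identifies the achievable costs. Section 5 constructs the policy and proves its optimality. The counterexamples are in the Appendix.

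### The model.

The state space $\mathbf X$ is a standard Borel space and the action space $\mathbf A$ is compact metric. The transition kernel is $P(\cdot\mid x,a)$. The instantaneous costs form a measurable function $f=(c,d^1,\dots,d^K)$ with values in $[0,1]^{K+1}$, and $f_t:=f(X_t,A_t)$. We assume that $f(x,a)$ and $P(B\mid x,a)$ are continuous in $a$, for each $x$ and each Borel set $B$. This is automatic if $\mathbf A$ is finite.

A policy may use the history and an independent auxiliary random variable. A policy $u$ and an initial law $\gamma$ determine $P^u_\gamma$ and $E^u_\gamma$.

Fix a distribution $\alpha$ carried by a countable dense set $\{a_1,a_2,\dots\}\subset\mathbf A$ and charging each $a_i$. We also write $\alpha$ for the policy that always draws its action from $\alpha$. A policy is *$\epsilon$-soft*, written $u\in U_\epsilon$, if all its conditional action distributions dominate $\epsilon\alpha$. It is *soft* if this holds for some $\epsilon>0$.

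We use the splitting of Nummelin [13] and Athreya and Ney [3]. Let $\nu$ be a probability measure and $s$ a measurable function with values in $[0,1]$ such that
$$P(\cdot\mid x,a)\ge s(x,a)\,\nu(\cdot).$$
With probability $s(X_t,A_t)$ we declare $t+1$ a *regeneration* and draw $X_{t+1}$ from $\nu$. Otherwise we draw it from the normalized remainder. Let $\tau\ge1$ be the first regeneration. A *cycle* runs from one regeneration up to, but not including, the next. Under $P^u_\nu$ a cycle also starts at time $0$. Define
$$\omega_\epsilon(n):=\sup_{u\in U_\epsilon}E^u_\nu\big[\tau\,1\{\tau>n\}\big],\qquad h(x):=E^\alpha_x\tau,\qquad R(T):=\sup_uE^u_\nu h(X_T).$$

Our main assumption is that, for some $\nu$ and $s$,

**A2:** (a) There is $\kappa\ge0$ such that $\omega(n):=\sup_{0<\epsilon\le1}\omega_\epsilon(n\epsilon^{-\kappa})\to0$ as $n\to\infty$.

(b) $R(T)$ is finite for all $T$, and $R(T)=o(T)$.

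Part (b) is in the spirit of the recovery condition of [15]. For the asymptotic discounted cost we add

**A3:** The set $\{n:P^\alpha_\nu(\tau=n)>0\}$ has greatest common divisor $1$.

By Lemma 3.2, each of the following implies A2.

**C1:** The laws of $\tau$ under $P^u_\nu$, for all policies $u$, are uniformly integrable.

**C2:** $h$ is bounded $\psi$-a.e., where $\psi:=\sum_{t\ge0}2^{-t-1}P^\alpha_\nu(X_t\in\cdot)$.

**C3:** There are $W\ge1$ with $\nu(W)<\infty$ and $\lambda<1$ such that $\int W\,dP(\cdot\mid x,a)-s(x,a)\nu(W)$ is at most $W(x)$ for all $x,a$, and its $\alpha$-average over $a$ is at most $\lambda W(x)$.

An initial law $\gamma$ is *admissible* if $\gamma\ll\psi$, or if $\tau<\infty$ $P^u_\gamma$-a.s. for every $u$. In a finite communicating model, the choice $\nu=\delta_y$, $s(x,a)=P(\{y\}\mid x,a)$ gives C2 and makes every $\gamma$ admissible. Under A1 it gives A3 as well.

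Vectors in $\mathbb R^{K+1}$ are indexed by $0,\dots,K$ and ordered coordinatewise. Norms $|\cdot|$ and distances refer to the maximum norm.

## 2. PROBLEM FORMULATION

For $0<\beta<1$, the *expected average*, *asymptotic expected discounted* and *sample average* costs are
$$C_{ea}(\gamma,u):=\limsup_{T\to\infty}\frac1T\sum_{t<T}E^u_\gamma c(X_t,A_t),$$
$$C_{aed}(\gamma,u):=\limsup_{N\to\infty}\,(1-\beta)\sum_{t\ge N}\beta^{t-N}E^u_\gamma c(X_t,A_t),$$
$$C_{av}:=\limsup_{T\to\infty}\frac1T\sum_{t<T}c(X_t,A_t).$$
These are the criteria of [1], apart from the factor $1-\beta$. The vectors $D_{ea},D_{aed},D_{av}$ are defined in the same way from $d^1,\dots,d^K$.

Fix $V\in\mathbb R^K$. The problems $COP_{ea}$ and $COP_{aed}$ are to minimize $C$ subject to $D\le V$. For $COP_{av}$, a policy is feasible if $D_{av}\le V$ a.s. A feasible $v$ is optimal if $C_{av}\le M$ $P^v_\gamma$-a.s. whenever some feasible $u$ has $P^u_\gamma(C_{av}\le M)>0$. In all three problems the competing policies may depend on $P$.

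The constraints are *strictly feasible* if some policy has $D^k_{ea}<V_k$ for all $k$. This is vacuous when $K=0$.

For a soft stationary policy $g$ put
$$z(g):=\frac{E^g_\nu\sum_{t<\tau}f_t}{E^g_\nu\tau}.$$
Let $Z$ be the closure of the set of these vectors, and define
$$Z_V:=\{z\in Z:z_k\le V_k,\ 1\le k\le K\},\qquad C^*:=\min_{z\in Z_V}z_0 .$$

**Theorem 2.1:** *Assume A2 and let $\gamma$ be admissible. If a policy is feasible for one of the three problems, then $Z_V\neq\emptyset$ and its cost in that problem is at least $C^*$ (almost surely, for $COP_{av}$).*

**Proof:** This follows from Theorem 4.3. ■

**Theorem 2.2:** *Fix a positive function $w$ decreasing to $0$. There is a policy $u^*$, constructed from $\mathbf X,\mathbf A,\alpha,V,w$ alone and using only the observed states and costs, with the following property. Assume A2 and let $\gamma$ be admissible. Suppose that the constraints are strictly feasible, or that $COP_{ea}$ is feasible and $\mathbf X,\mathbf A$ are finite. Then:*

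*(i) $u^*$ is optimal for $COP_{ea}$, with cost $C^*$.*

*(ii) Under A3, $E^{u^*}_\gamma c(X_t,A_t)\to C^*$ and $\limsup_tE^{u^*}_\gamma d^k(X_t,A_t)\le V_k$ for all $k$. Hence $u^*$ is optimal for $COP_{aed}$, for every $\beta$.*

*(iii) If $\omega(n)=O(w(n))$, or if $\mathbf X,\mathbf A$ are finite, then $u^*$ is optimal for $COP_{av}$ and $C_{av}=C^*$ a.s.*

*If $COP_{ea}$ is merely feasible, the assertions of feasibility in (i)–(iii) remain true.*

**Proof:** See Theorem 5.4 and the paragraph after it. ■

**Theorem 2.3:** *For each item below there is a family of models with the stated properties. The models in a family have two actions, satisfy A3, and share their state space, costs and initial law $\gamma=\nu$.*

*(i) $K=0$, $\mathbf X$ is countable, and $E^u_\nu\tau\le10$ for all $u$. For each of the three criteria, no policy is optimal in all the models.*

*(ii) $K=0$, $\mathbf X$ is countable, and C1 holds. No policy is optimal for $COP_{av}$ in all the models.*

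*(iii) $K=0$, $\mathbf X$ is countable, A2(a) holds and $R(T)=O(T)$. For each criterion, no policy is optimal in all the models.*

*(iv) $K=1$, the constraint is feasible, and $\tau\le3$ always. For each criterion, no policy is optimal in all the models.*

*(v) $K=0$ and $\tau\le3$ always. No policy is both AS and optimal for $COP_{ea}$ in all the models.*

**Proof:** See the Appendix. ■

In particular, over the unconstrained models satisfying C1, the adaptive problem is solvable for the expected average cost and unsolvable for the sample average cost. Under A1 one policy solves both [1].

## 3. REGENERATION: BASIC ESTIMATES

Given the past before a regeneration and the auxiliary variable, the process restarts from $\nu$ under another policy. That policy is $\epsilon$-soft if the original one is.

In proofs we also allow policies that observe past regenerations. This does not change $\omega_\epsilon$, which concerns only the first cycle. It does not change $R$ either, since taking conditional action distributions gives an ordinary policy with the same law of states and actions.

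### 3.1 Long cycles

**Lemma 3.1:** *(i) If $\psi(B)=0$, then for $\psi$-a.e. $x$ we have $P(B\mid x,a)=0$ for all $a$. Hence if $\gamma\ll\psi$, the law of each $X_t$ is absolutely continuous with respect to $\psi$ under every policy.*

*(ii) Let $u\in U_\epsilon$, $y>0$, and let $J$ be a finite set of times. The cycles that start in $J$ and are longer than $y$ have expected total length at most $|J|\omega_\epsilon(y)$. The probability that there is such a cycle is at most $|J|\omega_\epsilon(y)/y$. Both bounds hold conditionally on the auxiliary variable and the past before $J$.*

*(iii) For $u\in U_\epsilon$, $P^u_\psi(\tau>y)\le2\omega_\epsilon(y)/y$.*

**Proof:** One step of $\alpha$ takes $\psi$ to a law bounded by $2\psi$. So for $\psi$-a.e. $x$, $P(B\mid x,a_i)=0$ for all $i$. Continuity in $a$ gives (i).

For (ii), condition at each possible starting time, sum over $J$, and apply Markov's inequality.

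For (iii), start from $\nu$ and use $\alpha$ for an independent number $N$ of steps, where $P(N=t)=2^{-t-1}$. Then $X_N$ has law $\psi$ and $EN=1$. Use $u$ from time $N$ on, and apply (ii) with $J=\{0,\dots,N\}$. ■

**Lemma 3.2:** *Each of C1, C2, C3 implies A2. Under C2, $R$ is bounded and $\omega_\epsilon(n)=O(\epsilon^{-\kappa}/n)$ for some $\kappa$. If $\mathbf X$ is finite, A2 implies C2.*

**Proof:** Under C1, part (a) holds with $\kappa=0$. Follow any $u$ until time $T$ and use $\alpha$ afterwards. The cycle containing $T$ has mean length at most $n+(T+1)\omega_0(n)$, by Lemma 3.1(ii) with $\epsilon=0$. This bounds $R(T)$ for every $n$, and (b) follows.

Under C2, choose an integer $m$ with $h\le m/2$ $\psi$-a.e. By Lemma 3.1(i), this bound holds a.s. at every state visited from $\nu$, so $R\le m/2$. From such a state $\alpha$ regenerates within $m$ steps with probability at least $1/2$. An $\epsilon$-soft policy therefore does so with probability at least $\epsilon^m/2$. Hence $E^u_\nu\tau^2\le8m^2\epsilon^{-2m}$, and $\omega_\epsilon(n)\le8m^2\epsilon^{-2m}/n$.

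Under C3, induction gives $P^u_x(\tau>n)\le(1-\epsilon(1-\lambda))^nW(x)$ for $u\in U_\epsilon$. Thus $E^u_\nu\tau^2=O(\epsilon^{-2})$, which gives (a). Taking $\epsilon=1$ and square roots gives $h\le\sqrt W/(1-\sqrt\lambda)$. Every policy has $E^u_\nu W(X_T)\le(T+1)\nu(W)$, so $R(T)=O(\sqrt T)$.

Finally, A2(b) makes $h$ finite $\psi$-a.e. For finite $\mathbf X$ this is C2. ■

### 3.2 Soft stationary policies

Assume A2 from here to the end of Section 5. Part (a) gives
$$\sup_{u\in U_\epsilon}E^u_\nu\tau=O(\epsilon^{-\kappa}).\tag{3.1}$$
In this subsection $g\in U_\epsilon$ is stationary, $\ell\ge1$ is an integer, and
$$e:=\omega_\epsilon(\ell)+1/\ell,\qquad b:=11(K+1),\qquad\Delta_k:=\sum_{t<k}(f_t-z(g)).$$

**Lemma 3.3:** *For integers $n\ge\ell^4$ and $0<\eta\le1$,*
$$P^g_\nu\big(|\Delta_k|>\eta\max(k,n)\text{ for some }k\big)\le be/\eta,\tag{3.2}$$
$$|E^g_\nu\Delta_k|\le12\,n\sqrt e\qquad(k\le n).\tag{3.3}$$

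**Proof:** It suffices to treat one coordinate, with $11$ in place of $b$. We may assume $\eta\ge2e$, so that $\eta n/2\ge\ell$.

Let $\tau_i$ be the length of the $i$th cycle and $\xi_i$ the sum of $f_t-z(g)$ over it. The pairs $(\tau_i,\xi_i)$ are i.i.d., with $E\xi_i=0$ and $|\xi_i|\le\tau_i$. Put $\Xi_j=\xi_1+\dots+\xi_j$. Split $\xi_i$ according to whether $\tau_i\le\ell$, and center both parts. This gives
$$E|\Xi_n|\le\ell\sqrt n+2n\omega_\epsilon(\ell)\le2ne.$$
Apply Doob's inequality to the martingale $(\Xi_j)_{j\le n}$ and to the reversed martingale $(\Xi_j/j)_{j\ge n}$. Outside an event of probability $8e/\eta$, we get $|\Xi_j|\le\eta\max(j,n)/2$ for all $j$. Moreover
$$\sum_{j\ge0}P\big(\tau_{j+1}>\eta\max(j,n)/2\big)\le E\big[(2\tau/\eta+1)1\{\tau>\eta n/2\}\big]\le3e/\eta.$$
If $j$ cycles are complete at time $k$, then $j\le k$ and $|\Delta_k|\le|\Xi_j|+\tau_{j+1}$. This proves (3.2). For (3.3) take $\eta=\sqrt e$; the case $e>1$ is trivial. ■

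The next proof uses the Bernoulli-part argument of Mineka [11].

**Lemma 3.4:** *Under A3 there is a constant $M$, depending only on the model, such that for $k\ge1$*
$$|E^g_\nu f_k-z(g)|\le13\sqrt e+M\epsilon^{-M}\ell^4k^{-1/3}.$$

**Proof:** Assume $e\le1$, and put $y_k=E^g_\nu f_k$ and $n=\ell^4$. The probability of no regeneration in $[k,k+\ell]$ is at most $\sum_{i>\ell}P^g_\nu(\tau>i)\le\omega_\epsilon(\ell)$. Applying (3.3) from the first regeneration in that interval gives
$$\Big|\frac1n\sum_{i<n}y_{k+i}-z(g)\Big|\le\omega_\epsilon(\ell)+\frac\ell n+12\sqrt e\le13\sqrt e.$$
It remains to prove that $|y_{k+1}-y_k|\le M\epsilon^{-M}k^{-1/3}$.

By A3 there are positive integers $m,j_0,j_1$ such that, under $P^\alpha_\nu$, the events $\{\tau_1+\dots+\tau_{j_0}=m\}$ and $\{\tau_1+\dots+\tau_{j_1}=m+1\}$ have positive probability. Under $P^g_\nu$ their probabilities are at least $\epsilon^{m+1}$ times as large.

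Group the cycles into batches of $j_0$ or $j_1$ cycles, according to independent fair coins. The batch lengths are i.i.d., with mean $O(\epsilon^{-\kappa})$ by (3.1). They take each of the values $m,m+1$ with probability at least $p=p_0\epsilon^{m+1}$, where $p_0>0$ depends only on the model.

Let $\Sigma$ be the total length of $q=\lceil k^{2/3}\rceil$ batches. The law of a batch length has a component of weight $2p$ that is uniform on $\{m,m+1\}$. Let $I\sim\mathrm{Bin}(q,2p)$ count the batches drawn from this component. Given $I$ and the other batches, $\Sigma$ is a translate of a $\mathrm{Bin}(I,1/2)$ variable. The total variation distance between that binomial law and its unit shift equals its largest atom, which is at most $(I+1)^{-1/2}$. By Jensen's inequality,
$$d_{TV}(\Sigma,\Sigma+1)\le\big(E(I+1)^{-1}\big)^{1/2}\le(2pq)^{-1/2}.$$
The process restarts from $\nu$ at time $\Sigma$, so
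$$|y_{k+1}-y_k|\le d_{TV}(\Sigma,\Sigma+1)+P(\Sigma>k)\le(2pq)^{-1/2}+O(\epsilon^{-\kappa}q/k).$$
This is the required bound. ■

## 4. ACHIEVABLE COSTS

### 4.1 The lower bound

Call a probability measure $\mu$ on $\mathbf X\times\mathbf A$, with state marginal $\pi$, *$\epsilon$-balanced* if
$$\pi\ll\psi,\qquad\pi=\int P(\cdot\mid x,a)\,d\mu,\qquad\mu\ge\epsilon\,\pi\otimes\alpha.$$

**Lemma 4.1:** *Let $\epsilon>0$.*

*(i) If $\mu$ is $\epsilon$-balanced, then $\int f\,d\mu=z(g)$ for some stationary $g\in U_\epsilon$.*

*(ii) Let $v\in U_\epsilon$, and let $\sigma\ge1$ be a stopping time with $E^v_\nu\sigma<\infty$ such that $X_\sigma$ has law $\nu$. Then $E^v_\nu\sum_{t<\sigma}\delta_{(X_t,A_t)}/E^v_\nu\sigma$ is $\epsilon$-balanced.*

*(iii) $Z$ is compact and convex.*

**Proof:** For (i), disintegrate $\mu$ as $\pi(dx)g(da\mid x)$ with $g\in U_\epsilon$. Under $P^g_\pi$ the process is stationary, and $\tau<\infty$ a.s. by Lemma 3.1(iii). The strong law for cycles makes the averages of $f_t$ converge to $z(g)$. Now take expectations.

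In (ii), absolute continuity follows from Lemma 3.1(i). Invariance holds because $X_0$ and $X_\sigma$ have the same law. The domination holds because $\{t<\sigma\}$ is known before $A_t$ is drawn.

By (ii) with $v=g$ and $\sigma=\tau$, every $z(g)$ comes from a balanced measure. A mixture of two balanced measures is balanced with the smaller $\epsilon$. Together with (i), this gives (iii). ■

Write
$$\bar f_T(\gamma,u):=\frac1TE^u_\gamma\sum_{t<T}f_t,\qquad\bar R(T):=\sum_{t\ge0}2^{-t-1}R(T+t).$$
Then $\bar R(T)=o(T)$, and $E^u_\psi h(X_T)\le\bar R(T)$ for every $u$.

**Lemma 4.2:** *Let $\gamma\le\Gamma\psi$ for a constant $\Gamma$. For every policy $u$, $T\ge1$ and $0<\epsilon\le1$ there is a stationary $g\in U_\epsilon$ with*
$$|z(g)-\bar f_T(\gamma,u)|\le T\epsilon+\Gamma\,\frac{1+\bar R(0)+\bar R(T)}T.$$

**Proof:** Start from $\nu$ and use $\alpha$ for $N$ steps, as in Lemma 3.1(iii). Accept the resulting state $x$ with probability $\Gamma^{-1}(d\gamma/d\psi)(x)$. On rejection, use $\alpha$ until the next regeneration and try again. The mean number of attempts is $\Gamma$, so the mean time until acceptance is at most $\Gamma(1+\bar R(0))$. The accepted state has law $\gamma$.

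From that state run $u$ for $T$ steps, replacing each action distribution $u_t$ by $\epsilon\alpha+(1-\epsilon)u_t$. The replacement changes the law of these steps by at most $T\epsilon$ in total variation. Then use $\alpha$ until the next regeneration $\sigma$, which takes mean time at most $\Gamma\bar R(T)$.

The whole policy is $\epsilon$-soft, so Lemma 4.1 represents its cost ratio over $[0,\sigma)$ as some $z(g)$. The steps outside the run of $u$ change that ratio by at most $(E\sigma-T)/T$. ■

**Theorem 4.3:** *Let $\gamma$ be admissible and $u$ any policy. Then $(C_{ea},D_{ea})$, $(C_{aed},D_{aed})$ and, almost surely, $(C_{av},D_{av})$ belong to $Z^+:=Z+[0,\infty)^{K+1}$.*

**Proof:** We first show that
$$\operatorname{dist}(\bar f_T(\gamma,u),Z)\to0.\tag{4.1}$$
For $\gamma\le\Gamma\psi$, let $\epsilon\downarrow0$ in Lemma 4.2. Every $\gamma\ll\psi$ is a total variation limit of such laws, so (4.1) holds for it too. If $\tau<\infty$ a.s., condition on $\tau=j$ and apply the result to the process after time $j$, which starts from $\nu\le2\psi$. Convexity of $Z$ and dominated convergence then give (4.1).

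The vector $(C_{ea},D_{ea})$ dominates every limit point of $\bar f_T$, so it lies in $Z^+$. The average of $(1-\beta)\sum_{t\ge N}\beta^{t-N}Ef_t$ over $N<T$ differs from $\bar f_T$ by $O(1/T)$. Hence
$$(C_{aed},D_{aed})\ge(C_{ea},D_{ea}).\tag{4.2}$$

Suppose $(C_{av},D_{av})\notin Z^+$ with positive probability. As $Z^+$ is closed, there is a rational vector $q\notin Z^+$ for which $G=\{(C_{av},D_{av})\le q\}$ has positive probability. Let $\delta>0$. By Lévy's zero–one law there is an event $F$ of positive probability, determined on arrival at some time $n$, with $P(G\mid F)\ge1-\delta$. If $\gamma\not\ll\psi$, we may take $F\subset\{\tau\le n\}$.

Given $F$, the process from time $n$ is governed by some policy, and its initial law is absolutely continuous with respect to $\psi$. By (4.1) and Fatou's lemma, $q+\delta(1,\dots,1)\in Z^+$. Letting $\delta\downarrow0$ gives a contradiction. ■

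### 4.2 A family of candidate policies

Fix increasingly fine finite partitions $\mathcal P_r$ that generate the Borel sets of $\mathbf X$. If $\mathbf X$ is finite, use singletons. Let $\mathcal H_r$ consist of the stationary policies that are constant on the cells of $\mathcal P_r$, use only $a_1,\dots,a_r$, and have probabilities that are multiples of $2^{-r}$. Put
$$\mathcal E_r:=\{j^{-1}\alpha+(1-j^{-1})p:\ p\in\mathcal H_r,\ 1\le j\le r\},\qquad\delta_r:=\max_{z\in Z}\min_{g\in\mathcal E_r}|z-z(g)|.$$
The sets $\mathcal E_r\subset U_{1/r}$ are finite, increase with $r$, and do not depend on $P$.

**Lemma 4.4:** *$\delta_r\to0$. If $\mathbf X,\mathbf A$ are finite, then $\delta_r=O(r^{-1/2})$.*

**Proof:** Write a soft stationary $g$ as $j^{-1}\alpha+(1-j^{-1})p$ with $j\ge2$. Here $p$ is a measurable map into the compact metrizable space of distributions on $\mathbf A$. It is a uniform limit of maps with finitely many values, each a dyadic distribution on finitely many $a_i$. Their level sets can be approximated in $\psi$-measure by unions of cells. Passing to a subsequence, we obtain $1/j$-soft policies $g_i\in\bigcup_r\mathcal E_r$ with $g_i(\cdot\mid x)\to g(\cdot\mid x)$ weakly for $\psi$-a.e. $x$.

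Let $v^g_n(x)=E^g_x\sum_{t<n}f_t$. We claim that $v_n^{g_i}\to v_n^g$ $\psi$-a.e. We have
$$v^{g_i}_{n+1}(x)=\int f(x,a)\,g_i(da\mid x)+\int v_n^{g_i}\,dQ_i,\qquad Q_i:=\int P(\cdot\mid x,a)\,g_i(da\mid x).$$
Assume the claim for $n$. For $\psi$-a.e. $x$, continuity in $a$ makes the first term converge, and makes $Q_i$ converge setwise to the corresponding measure $Q$ for $g$. By Lemma 3.1(i), $v_n^{g_i}\to v_n^g$ $Q$-a.e. Egorov's theorem then gives convergence of the second term. This proves the claim by induction.

Thus $\bar f_n(\nu,g_i)\to\bar f_n(\nu,g)$ for each $n$. By (3.3), $\bar f_n(\nu,\cdot)\to z(\cdot)$ uniformly over stationary policies in $U_{1/j}$. Hence $z(g_i)\to z(g)$, and compactness of $Z$ gives $\delta_r\to0$.

Now let $\mathbf X,\mathbf A$ be finite. Then C2 holds, $\bar R$ is bounded, and a single $\Gamma$ serves for all laws $\pi\ll\psi$. For a soft stationary $g$, let $\pi$ be the state marginal of its cycle measure from Lemma 4.1(ii), so that $\bar f_T(\pi,g)=z(g)$. Lemma 4.2 with $\epsilon=1/r$ and $T=\lceil\sqrt r\rceil$ gives $g'=r^{-1}\alpha+(1-r^{-1})p$ with $|z(g')-z(g)|=O(r^{-1/2})$, uniformly in $g$.

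For large $r$, rounding $p$ gives $g''\in\mathcal E_r$ within $|\mathbf A|2^{-r}$ of $g'$ in total variation at each state. Take $\ell=\lceil2^{r/8}\rceil$. Coupling $g'$ and $g''$ for $\ell^4$ steps and using (3.3) gives
$$|z(g')-z(g'')|\le24\sqrt{\omega_{1/r}(\ell)+1/\ell}+\ell^4|\mathbf A|2^{-r}.$$
By Lemma 3.2 this is exponentially small in $r$. ■

## 5. ESTIMATION AND CONTROL

### 5.1 The adaptive policy

Let $N_r=|\mathcal E_r|$. Choose integers $\ell_r$ with
$$\ell_r\ge2^rN_r^3,\qquad\ell_{r+1}\ge2\ell_r,\qquad w(\sqrt{\ell_r})\le2^{-r},$$
and put $n_r=\ell_r^4$ and $T_r=\ell_r^{15}$. Draw independent times $S_r$, uniform on $\{T_r,\dots,2T_r-1\}$. Let $\Pi(z):=\max\{0,z_1-V_1,\dots,z_K-V_K\}$.

**Algorithm 5.1:** The policy $u^*$ uses $\alpha$ before time $S_1$. Stage $r$ occupies $[S_r,S_{r+1})$ and proceeds as follows.

(i) Perform $\ell_r$ consecutive *trials*. In each, draw $G$ uniformly from $\mathcal E_r$, independently of the past. Use $\alpha$ for $n_r$ steps and then $G$ for $n_r$ steps. Record the average $Y$ of $f_t$ over the latter $n_r$ steps.

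(ii) For $g\in\mathcal E_r$, let $\hat z_r(g)$ be a coordinatewise median of the records with $G=g$. If there are none, let $\hat z_r(g)=0$.

(iii) Let $g_r$ be the first element of $\mathcal E_r$, in a fixed order, that minimizes $\hat z_r(g)_0+r^{1/4}\Pi(\hat z_r(g))$. Use $g_r$ for the rest of the stage.

The trials end at $S_r':=S_r+2\ell_r^5\le3T_r$, which is before $T_{r+1}$.

Fix a model satisfying A2 and an admissible $\gamma$, and write $P,E$ for $P^{u^*}_\gamma,E^{u^*}_\gamma$. Put
$$e_r:=\omega_{1/r}(\ell_r)+2^{-r}.$$
For large $r$ we have $\ell_rr^{-\kappa}\ge\sqrt{\ell_r}$, and so $e_r\le\omega(\sqrt{\ell_r})+2^{-r}$. Thus $e_r\to0$, and $\sum e_r<\infty$ if $\omega=O(w)$. In finite models, Lemma 3.2 gives $\sum re_r<\infty$.

Up to time $S_{r+1}$, $u^*$ agrees with the $1/r$-soft policy that never starts stage $r+1$. When we study stage $r$, the lemmas of Section 3 are applied to that policy. In particular, Lemma 3.1(iii) gives $P^{u^*}_\psi(\tau>T_r)\le2e_r/T_r\to0$. Hence, for either kind of admissible law,
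$$P(\tau<\infty)=1.\tag{5.1}$$

### 5.2 Estimation of the costs

Let $\eta_r:=\max_{g\in\mathcal E_r}|\hat z_r(g)-z(g)|$. It is essential that the following bound has no factor $N_r$, since $e_r$ may tend to zero arbitrarily slowly.

**Lemma 5.2:** *For $0<\eta\le1$, $\ P(\tau\le T_r,\ \eta_r>\eta)\le(8b+170)\,e_r/\eta$.*

**Proof:** Drop the subscript $r$ from $e,\ell,n,N,S,T$. We may assume $(2b+2)e/\eta\le1/4$, since otherwise the bound exceeds $1$. Then $\eta n/2\ge\ell$.

Call a trial starting at $t$ *late* if $(t,t+n]$ contains no regeneration, and *wrong* if $|Y-z(G)|>\eta$. Given the past, lateness is independent of $G$, because the first half of the trial uses $\alpha$.

*Step 1: a trial is seldom wrong without being late.* Condition on the past and on $G=g$. By Lemma 3.1(ii), outside an event of probability $2e/\eta$, no cycle starting in $(t,t+n]$ is longer than $\eta n/2$. If in addition the trial is not late, the first regeneration $\rho\ge t+n$ satisfies $\rho\le t+n+\eta n/2$. Apply (3.2) from time $\rho$, with $\eta/2$ in place of $\eta$. This gives
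$$P(\text{wrong and not late}\mid\text{past},\,G=g)\le(2b+2)e/\eta\le1/4.\tag{5.2}$$

*Step 2: few trials are late.* Let $L$ be the number of late trials, and let $F$ be the event that $(S-n,S]$ contains a regeneration.

Consider the policy that never starts stage $r$. Its path is independent of $S$ and can be taken equal to ours up to time $S$. On $\{\tau\le T\}$, a time $t\in[T,2T)$ with no regeneration in $(t-n,t]$ lies in a cycle longer than $n$ that starts before $2T$. By Lemma 3.1(ii), the expected number of such times is at most $2Te$. Since $S$ is uniform,
$$P(\{\tau\le T\}\setminus F)\le2e.$$

On $F$, the first half of every late trial lies in a cycle longer than $n$ that starts in $(S-n,S+2n\ell)$. These halves are disjoint. Lemma 3.1(ii), given $S$, yields $nE[L1_F]\le3n\ell e$. Therefore
$$P(\tau\le T,\ L\ge\ell/8)\le2e+24e.\tag{5.3}$$

*Step 3: for every candidate, most of its trials are right.* Fix $g$, and for the $i$th trial put
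$$W_i:=1\{G_i=g\}\big(2\cdot1\{\text{wrong}\}-1\big)-\frac2N\,1\{\text{late}\}.$$
Then $|W_i|\le3$. By (5.2) and the independence of lateness from $G_i$, the conditional mean of $W_i$ given the past is at most $-1/(2N)$. Chebyshev's inequality for martingale differences gives
$$P\Big(\sum_iW_i>-\frac\ell{4N}\Big)\le\frac{144N^2}\ell.$$
The sum of these bounds over $g$ is $144N^3/\ell\le144e$.

Suppose that none of these $N$ events occurs and that $L<\ell/8$. Then for every $g$,
$$\sum_{i:G_i=g}\big(2\cdot1\{\text{wrong}\}-1\big)=\sum_iW_i+\frac{2L}N<0.$$
So $g$ is tried, and more than half of its records are within $\eta$ of $z(g)$. The median is then within $\eta$ as well. Together with (5.3), this proves the lemma. ■

Assume from now on that $Z_V\ne\emptyset$. If the constraints are strictly feasible or $\mathbf X,\mathbf A$ are finite, let $Z^*:=\{z\in Z_V:z_0=C^*\}$. Otherwise let $Z^*:=Z_V$. In both cases $Z^*$ is compact and convex.

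**Lemma 5.3:** *$\zeta_r:=\operatorname{dist}(z(g_r),Z^*)\to0$ in probability, and almost surely if $\sum e_r<\infty$.*

**Proof:** By Lemma 5.2, (5.1) and the Borel–Cantelli lemma, $\eta_r\to0$ in the stated senses. For $z\in Z_V$, compare $g_r$ with a candidate whose cost vector is within $\delta_r$ of $z$. This gives
$$\hat z_r(g_r)_0+r^{1/4}\Pi(\hat z_r(g_r))\le z_0+\delta_r+\eta_r+r^{1/4}\Pi\big(z+(\delta_r+\eta_r)(1,\dots,1)\big).\tag{5.4}$$
The last term is at most $r^{1/4}(\delta_r+\eta_r)$. Hence
$$\Pi(z(g_r))\le r^{-1/4}+2\delta_r+3\eta_r\to0.$$

Suppose the constraints are strictly feasible. By Theorem 4.3, $Z$ contains a point with $z_k<V_k$ for all $k\ge1$. By convexity such points are dense in $Z_V$. For each of them, the last term of (5.4) vanishes once $\delta_r+\eta_r$ is small. Hence $(z(g_r)_0-C^*)^+\to0$.

Suppose instead that $\mathbf X,\mathbf A$ are finite. Lemma 5.2 with $\eta=1/r$ shows that a.s. $\eta_r\le1/r$ eventually. By Lemma 4.4, $r^{1/4}(\delta_r+\eta_r)\to0$. Taking $z_0=C^*$ in (5.4) gives the same conclusion.

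Compactness of $Z$ completes the proof. ■

### 5.3 Optimality

**Theorem 5.4:** *(i) $\operatorname{dist}\big(t^{-1}\sum_{i<t}f_i,\,Z^*\big)\to0$ in $L^1$, and almost surely if $\sum e_r<\infty$.*

*(ii) Under A3, $\operatorname{dist}(Ef_t,Z^*)\to0$.*

**Proof:** Let $\rho_r$ be the first regeneration at or after $S_r'$. Fix $0<\eta\le1$, and take $r$ so large that $2\ell_r^5\le\eta T_r$. If $\tau\le T_r$ and $\rho_r>S_r+2\eta T_r$, then a cycle longer than $\eta T_r$ starts before $3T_r$. By Lemma 3.1(ii),
$$P(\tau\le T_r,\ \rho_r>S_r+2\eta T_r)\le3e_r/\eta.\tag{5.5}$$

(i) Put
$$\phi_r:=\max_{S_r\le t\le S_{r+1}}\frac1t\Big|\sum_{S_r\le i<t}(f_i-z(g_r))\Big|.$$
The policy $g_r$ is determined before $X_{\rho_r}$ is drawn. Apply (3.2) from time $\rho_r$ with $n=T_r$, and combine it with (5.5):
$$P(\tau\le T_r,\ \phi_r>3\eta)\le(b+3)e_r/\eta.$$
So $\phi_r\to0$ in probability, and a.s. if $\sum e_r<\infty$.

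We have $S_{j+1}\ge2S_j$, and $Z^*$ is convex. Hence for $t$ in stage $r$,
$$\operatorname{dist}\Big(\frac1t\sum_{i<t}f_i,\,Z^*\Big)\le\Theta_r:=2^{1-r}+\sum_{j\le r}2^{j+1-r}(\phi_j+\zeta_j).$$
Since $\phi_j,\zeta_j\le1$, Lemma 5.3 shows that $\Theta_r\to0$ in $L^1$, and a.s. if $\sum e_r<\infty$. A time in $[T_r,T_{r+1})$ belongs to stage $r-1$ or $r$. This proves (i).

(ii) Let $t\in[T_r,T_{r+1})$, and consider the disjoint events
$$F_j:=\{\rho_j+\eta T_j\le t<S_{j+1}\},\qquad j=r-1,\ r.$$
By (5.1) and (5.5), with probability $1-o(1)$ we have $\rho_j\le S_j+2\eta T_j$ for both $j$. In that case $F_{r-1}$ occurs if $t<S_r$, because $5T_{r-1}\le T_r$, and $F_r$ occurs if $t\ge S_r+3\eta T_r$. Since $S_r$ is uniform,
$$P(F_{r-1}\cup F_r)\ge1-3\eta-o(1).$$

Condition on $S_{j+1}$, on $\rho_j$ and on the past before $\rho_j$. These determine $F_j$ and $g_j$. On $F_j$, the conditional mean of $f_t$ is $E^{g_j}_\nu f_k$ with $k=t-\rho_j\ge\eta T_j$. By Lemma 3.4, it differs from $z(g_j)$ by at most
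$$13\sqrt{e_j}+Mj^M\eta^{-1/3}/\ell_j,$$
which tends to $0$. Convexity of $Z^*$ now gives
$$\operatorname{dist}(Ef_t,Z^*)\le3\eta+E\zeta_{r-1}+E\zeta_r+o(1).$$
Let $t\to\infty$ and then $\eta\downarrow0$. ■

Under the hypotheses of Theorem 2.2, $Z_V\ne\emptyset$ by Theorem 2.1. Theorem 5.4 shows that $u^*$ is feasible in each asserted case. It also shows that the cost is $C^*$ when the constraints are strictly feasible or the model is finite. By Theorem 2.1 no feasible policy does better. This proves Theorem 2.2.

## 6. APPENDIX

We prove Theorem 2.3. Throughout, $\mathbf A=\{0,1\}$, and regenerations are the returns to the initial state.

By (4.2) and Fatou's lemma, a policy that is feasible for any of the three problems is feasible for $COP_{ea}$. Likewise, $C_{ea}>0$ implies $C_{aed}>0$ and $P(C_{av}>0)>0$. For (i), (iii) and (iv) it therefore suffices to defeat a policy in $COP_{ea}$, in a model where zero cost is attainable surely.

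### 6.1 Rare long delays: parts (i) and (ii)

Rare events with large effects are a classical source of counterexamples; compare Bahadur and Savage [4] and Fisher and Ross [8].

The states are the finite binary words, with cost $0$, and *delay states* $[1],[2],\dots$, with cost $1$. The initial state is the empty word $\emptyset$. The chain moves from $[i+1]$ to $[i]$, and from $[1]$ to $\emptyset$. From a word $v$, action $a$ leads to $va$ or to $\emptyset$, each with probability $1/2$.

A *trap* $(v,q,L)$ changes the transition at $v$. With probability $q$ it is *sprung* and the chain goes to $[L]$. Otherwise the chain moves as before.

Our models have finitely or infinitely many traps $(v_k,q_k,L_k)$, $k\ge1$, of the form
$$v_k=\theta_1\cdots\theta_{k-1}(1-\theta_k),\qquad q_kL_k=2^{k+3}\chi_k,\qquad0<\chi_k\le1,$$
for some binary sequence $\theta$. Following $\theta$ costs nothing. A3 holds because $P(\tau=1)=1/2$.

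Within a cycle, $2^{\text{word length}}$ is a supermartingale, if we set it to $0$ once the word stops growing. A cycle meets at most one trap. Hence $\sum_k2^kP(\text{the cycle visits }v_k)\le1$ under every policy. The delay $\tau'$ in a cycle therefore satisfies
$$E[\tau'1\{\tau'>n\}]\le8\sup\{\chi_k:L_k>n\}.$$
The rest of the cycle is dominated by a geometric variable of mean $2$. So $E^u_\nu\tau\le10$, and C1 holds if there are finitely many traps or if $\chi_k\to0$.

Fix a policy $u$. If $C_{ea}>0$ in some model with finitely many traps, then $u$ fails in both (i) and (ii). Assume otherwise. We add traps one at a time, writing $P_k$ for the law of the process under $u$ with $k$ traps. Put $L_0=1$, and let $B_k$ be the event that trap $k$ is sprung before time $L_k$. On $B_k$, the average cost over $[0,2L_k)$ is at least $1/2$.

*Claim.* Let $k-1$ traps, a number $\chi_k$, and an event $F$ determined by time $L_{k-1}$ be given. Then trap $k$ can be chosen so that $L_k>L_{k-1}$, $L_{k-1}q_k\le2^{-k}$ and
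$$P_k(F\setminus B_k)\le(1-\chi_k/6)\,P_{k-1}(F).\tag{6.1}$$

Under $P_{k-1}$ we have $C_{ea}=0$. So the delay states are visited with vanishing expected frequency, and hence so are the traps. By the martingale law of large numbers, the frequency of words of length $j$ tends in probability to $2^{-j-1}$. Every word of length $k$, except the two extensions of $\theta_1\cdots\theta_{k-1}$, is reached only through a trap. Thus, with probability tending to $1$ as $L\to\infty$, one of these two extensions is visited at least $2^{-k-3}L$ times before $L$.

We can therefore choose a large $L_k$ and an extension $v_k$ whose number $N$ of visits before $L_k$ satisfies
$$P_{k-1}(F,\ N\ge2^{-k-3}L_k)\ge P_{k-1}(F)/3.$$
This choice defines $\theta_k$. Now $P_k(F\setminus B_k)=E_{k-1}[1_F(1-q_k)^N]$. On the event in the display, $(1-q_k)^N\le\exp(-\chi_k)\le1-\chi_k/2$. The claim follows.

Let $P_\infty$ correspond to all the traps. On events determined by time $L_k$, it differs from $P_k$ by at most $L_k\sum_{i>k}q_i\le2^{-k}$.

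For (i), take $\chi_k=1$ and let $F$ be the sure event. Then $P_\infty(B_k)\ge1/6-2^{-k}$, so $C_{ea}\ge1/12$.

For (ii), divide the indices into consecutive groups, the $m$th having $m^2$ elements, and put $\chi_k=1/m$ in group $m$. Let $F$ be the event that no earlier $B_i$ of the current group occurs. By (6.1), the $P_\infty$-probability that no $B_k$ of group $m$ occurs is at most $\exp(-m/6)+2^{-m}$. Hence infinitely many $B_k$ occur a.s., and $C_{av}\ge1/2$ a.s., although C1 holds. ■

### 6.2 Linear recovery time: part (iii)

Keep the delay states, and replace the words by *levels* $0,1,2,\dots$ of cost $0$. Level $0$ is the initial state and follows $[1]$. At level $j$, action $\theta_j$ leads to level $j+1$, and the other action leads to $[j+2]$. Following $\theta$ costs nothing.

An $\epsilon$-soft policy errs at each level with probability at least $\epsilon\min_a\alpha(a)$. So $E^u_\nu\tau^2=O(\epsilon^{-2})$, and A2(a) holds. At level $j$ and at $[j]$ we have $h\le j+O(1)$, so $R(T)=O(T)$. Cycles of lengths $3$ and $5$ give A3.

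Fix $u$, and let the $\theta_j$ be independent fair bits. The first guesses at successive levels are right independently, each with probability $1/2$. So a.s. the longest run of right first guesses among the first $T$ levels has length $O(\log T)$.

Let $Q_T$ be the time spent in delay states before $T$. Completed cycles spend at most $Q_T$ steps on levels. The unfinished cycle spends at most $Q_T$ steps on levels seen earlier, and $O(\log T)$ steps on new ones. Thus $T\le3Q_T+O(\log T)$ a.s. By Fubini's theorem and Fatou's lemma, $C_{ea}\ge1/3$ for almost every $\theta$. ■

### 6.3 Structure disguised as noise: parts (iv) and (v)

We imitate noise by fine random labels, as in the lower bounds of pattern recognition [7, Chapter 7].

The states are the initial state $o$, a state $\star$, and the pairs $(i,y)\in\{0,1\}\times(0,1]$. At $o$, action $i$ leads to $(i,y)$ with $y$ uniform. At $(i,y)$, action $a$ leads to $\star$ with probability $|a-p(i,y)|$, and to $o$ otherwise. From $\star$ the chain goes to $o$. A model is a measurable function $p$ with values in $\{0,\frac12,1\}$. Clearly $\tau\le3$ and A3 holds.

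The *noise set* of copy $i$ is $\{y:p(i,y)=\frac12\}$, and $\lambda_i$ is its Lebesgue measure. Action $i$ at $o$ is followed two steps later by $\star$ with probability at least $\lambda_i/2$. Equality holds for a policy that plays $p(i,y)$ outside the noise set.

Fix a policy $u$, and let $\Phi_T(p)$ be the expected frequency of the pair $(o,0)$ before time $T$.

**Lemma 6.1:** *Let $J$ be an interval in a noise set of $p$, let $\eta>0$, and let finitely many horizons $T$ be given. Then $p$ can be changed on $J$ to values in $\{0,1\}$ so that each $\Phi_T$ changes by less than $\eta$.*

**Proof:** Cut $J$ into $M$ equal pieces and label them by independent fair bits. Call the resulting random model $p'$. Consider two runs of length $T$ that are independent given $p'$. Until some piece is visited twice, each visit to $J$ uses a fresh label, so the runs behave like independent runs under $p$. A repeated visit has probability at most $4T^2/M$. Hence $E\Phi_T(p')\to\Phi_T(p)$ and $E\Phi_T(p')^2\to\Phi_T(p)^2$ as $M\to\infty$. Chebyshev's inequality gives a suitable labeling. ■

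We build models $p_1,p_2,\dots$ whose noise sets are intervals $(0,\lambda_i]$ shrinking to the empty set. After $p_k$ is chosen, we may pick any horizon $t_k\ge k$. Lemma 6.1 then gives $p_{k+1}$, changing each of $\Phi_{t_1},\dots,\Phi_{t_k}$ by at most $2^{-k}$.

The pointwise limit $p_\infty$ has no noise. It differs from $p_k$ on a set whose measure tends to zero, so $\Phi_T(p_k)\to\Phi_T(p_\infty)$ for each $T$. Therefore
$$|\Phi_{t_k}(p_\infty)-\Phi_{t_k}(p_k)|\le2^{1-k}.\tag{6.2}$$

*Part (iv).* Let $c=1\{x=o,a=0\}$, $d=1\{x=\star\}$ and $V=0$. Consider the models with $p(0,\cdot)\equiv0$. Always playing $0$ is feasible in each of them. Suppose $u$ is feasible in all of them, and take $\lambda_1=2^{-k}$ in $p_k$.

Under $p_k$, feasibility forces the expected frequency of $(o,1)$ to vanish. Since $o$ is visited at least every third step, we can choose $t_k$ with $\Phi_{t_k}(p_k)\ge1/4$. By (6.2), $C_{ea}\ge1/4$ under $p_\infty$. But under $p_\infty$, playing $1$ at $o$ and $p_\infty(1,y)$ at $(1,y)$ is feasible and costs nothing.

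*Part (v).* Let $K=0$ and $c=1\{x=\star\}$, and suppose $u$ is optimal for $COP_{ea}$ for every $p$. Let $x_0,x_1,x_\star$ be the expected frequencies of $(o,0)$, $(o,1)$ and $\star$ before time $T$. Then
$$2(x_0+x_1)+x_\star=1+o(1),\qquad2x_\star\ge\lambda_0x_0+\lambda_1x_1-o(1),$$
and so
$$(4+\lambda_0)x_\star\ge\lambda_0+2(\lambda_1-\lambda_0)x_1-o(1).$$
The cost $\lambda_0/(4+\lambda_0)$ is attainable. So if $\lambda_0<\lambda_1$, optimality forces $x_1\to0$, and $\liminf\Phi_T\ge1/3$. By symmetry, $\Phi_T\to0$ if $\lambda_1<\lambda_0$.

Start with $(\lambda_0,\lambda_1)=(\frac12,1)$, and at each step divide the larger number by $4$. We can then choose $t_k$ so that $\Phi_{t_k}(p_k)$ is alternately above $1/4$ and below $1/8$. By (6.2), $\Phi_T(p_\infty)$ does not converge.

Under $p_\infty$ the optimal cost is $0$, so the expected frequency of $o$ tends to $1/2$. If $u$ were AS in this model, its conditional probability of action $0$ at $o$ would converge a.s. to a constant $q$. This would give $\Phi_T(p_\infty)\to q/2$, a contradiction. ■
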